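# Probes vs. Width Trade-offs in Exact Noisy-AND Diagnosis

Claude

*Autonomous unpublished manuscript*

## Abstract

Diagnosing a computer network from probe outcomes has two costs: the number of probes and the time spent on inference. We ask how many probes are needed if variable elimination is to be both exact and cheap. The setting is a two-layer noisy-AND network with $n$ nodes, independent equally likely faults of expected number $k=n^\theta$ ($0<\theta<1$), fixed link noise, no leak, and probes chosen in advance along arbitrary routes. The cost of elimination is exponential in the treewidth of the graph joining failed routes to their nodes. For every $w\ge \ln n/\ln\ln n$, we show that the least number of probes for which, with probability at least $1/2$, the most probable explanation is correct and this treewidth is at most $w$ equals

$$k\cdot\exp\Theta\!\left(\ln\ln n+\Big(\frac{\ln^2 n\,\ln\ln n}{w}\Big)^{1/3}\right).$$

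Thus polynomial-time elimination takes $k\exp((\ln n)^{1/3+o(1)})$ probes, although $O(k\ln n)$ suffice when the width is unrestricted. The upper bound uses probe sets built from a symplectic form over a finite field. The lower bound holds for all probe sets.

## Introduction

In most applications of Bayesian networks the model is given, and its induced width decides whether exact inference is affordable. Fault diagnosis by probing is different. An operator chooses the routes of the test transactions, and in doing so chooses the graph of the model. The width becomes a design parameter.

Rish, Brodie, and Ma (2002) modeled probing by a two-layer noisy-AND network and studied both of its costs. They bounded the number of probes needed for the *most probable explanation (MPE)* to be asymptotically error-free. They also observed that long probes force a large induced width, and therefore turned to local approximations. The two costs were analyzed separately. This suggests a question that, to our knowledge, has not been asked: *how many additional probes does it take to make exact inference cheap?*

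The extremes are easy to describe when about $k=n^\theta$ of the $n$ nodes are faulty. Testing each node directly $O(\ln n)$ times makes inference trivial but uses more than $n$ probes. Random routes identify the faults with $O(k\ln n)$ probes (Atia & Saligrama 2012; Arpino, Grometto, & Bandeira 2021) but offer no control over the width.

A fair answer should let variable elimination exploit the noisy-AND structure. Successful probes factorize, long probes can be decomposed, and repetitions of one route can be merged. We grant all three simplifications, and measure the treewidth of what remains after the evidence has been observed.

Assuming fixed link noise and no leak, we (1) derive a lower bound on the number of probes needed at a given width, for every probe set; (2) construct probe sets that match it up to a constant in the exponent of the overhead $m/k$, at all widths from $\ln n/\ln\ln n$ upward; and (3) conclude that polynomial-time elimination costs an overhead of $\exp((\ln n)^{1/3+o(1)})$. This overhead is larger than every power of $\ln n$ and smaller than every power of $n$.

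The next section defines the problem and states the trade-off. The two sections after it prove the lower bound. We then give the construction, and close with a discussion of related work.

## Background and problem formulation

Fix $\theta,q\in(0,1)$ and write

$$p=n^{\theta-1},\qquad k=pn,\qquad L=\ln n .$$

Constants may depend on $\theta$ and $q$ only, and $n$ is sufficiently large. An event holds *with high probability* if its probability is $1-o(1)$.

Each node $v$ is independently faulty ($X_v=0$) with probability $p$, and healthy ($X_v=1$) otherwise. A *probe set* is a list of $m$ probes, fixed in advance. Each probe has a *route*, which may be any set of nodes, and several probes may share a route. Let $R(v)$ be the set of distinct routes containing $v$.

Each faulty node on a probe independently makes it fail with probability $1-q$, and probes fail for no other reason. A probe through $s$ faults therefore succeeds with probability $q^s$. This is the noisy-AND model with link probability $q$ and zero leak. Given the outcomes $\mathbf t$, the MPE is $\arg\max_{\mathbf x}P(\mathbf x,\mathbf t)$. Its probability of differing from $\mathbf X$, denoted $Err_{MPE}$, is the least error probability of any diagnosis rule.

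A route *fails* if at least one of its probes fails. The *failure graph* is the bipartite graph on all nodes and all failed routes, in which each route is joined to its nodes. Its treewidth $W$ is a random variable.

To see the role of $W$, consider a route $r$ with $f$ failed probes and $o$ successful ones. If $\mathbf x$ has $s$ faults on $r$, these probes contribute to $P(\mathbf x,\mathbf t)$ the factor

$$(1-q^s)^f q^{os}=\sum_{j=0}^{f}(-1)^j\binom fj\prod_{v\in r}q^{(j+o)(1-x_v)}.\tag{1}$$

This is the expansion behind the quickscore algorithm (Heckerman 1989; see also Díez & Galán 2003). If $f=0$, it is a product of unary functions. Otherwise, regard $j$ as an auxiliary variable attached to $r$. The result is a pairwise model on the failure graph. A tree decomposition of width $O(W)$ can be found in time $2^{O(W)}\mathrm{poly}(n,m)$ (Korhonen 2021), so variable elimination (Dechter 1996) gives the following.

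**Lemma 1** *If each route is probed at most $\rho$ times, then $P(\mathbf t)$ and all posterior marginals can be computed exactly with $(\rho+1)^{O(W)}\mathrm{poly}(n,m)$ arithmetic operations.*

Conversely, suppose that each failed route is represented by its own connected set of auxiliary variables, adjacent to all nodes of the route. The resulting graph has the failure graph as a minor, so every elimination order has induced width at least $W$. Also, $W\le w^*+1$, where $w^*$ is the induced width of the undecomposed network. Polynomial-size elimination tables thus require $W=O(\ln n)$.

For an integer $w$, let $m^*(n,w)$ be the least size of a probe set for which, with probability at least $1/2$, the MPE is correct and $W\le w$.

**Theorem 2 (probes vs. width.)** *In the model above, uniformly over $w\ge L/\ln L$,*

$$\ln\frac{m^*(n,w)}{k}=\Theta\!\left(\ln L+\Big(\frac{L^2\ln L}{w}\Big)^{1/3}\right).$$

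*The upper bound is attained with success probability $1-O(1/n)$.*

We use three standard facts about treewidth. It does not increase under taking minors. It is at least the minimum degree. Finally, a graph of treewidth at most $w$ has balanced separators (Robertson & Seymour 1986): for every vertex set $U$, the vertices can be partitioned into $A,S_0,A'$ so that $|S_0|\le w+1$, no edge joins $A$ to $A'$, and each of $A,A'$ contains at most $\frac23|U|$ vertices of $U$.

## Accuracy of diagnosis at small width

The lower bound rests on rare local events. We will find polynomially many disjoint sets of nodes, each of which occasionally receives an unusually large number of faults. Such a burst either cannot be diagnosed or creates a large width.

**Theorem 3** *There is a constant $c_0>0$ with the following property. Let $\ln L\le a\le L^{3/8}$ and $w\le c_0L^2\ln L/a^3$. Every probe set with $m\le ke^a$ and $P(W\le w)\ge 1/2$ has $Err_{MPE}=1-o(1)$.*

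In this section and the next we fix such a probe set, and put

$$\gamma=\frac{1-q}{512},\qquad D=\lceil e^{8a}\rceil,\qquad \kappa=\frac{50a^2}{\gamma\ln L},\qquad b=\Big\lfloor\frac{e^{-a}}{8p}\Big\rfloor,\qquad B=be^{-\kappa},$$

$$d=\Big\lfloor\frac{\theta L}{4\kappa}\Big\rfloor,\qquad \Delta=\Big\lfloor\frac{(1-\theta)L}{40a}\Big\rfloor,\qquad M=d\Delta .$$

The sets will have between $B$ and $b$ nodes, and a burst will consist of $d$ faults. The range of $a$ gives

$$\ln(D+1)\le 9a,\qquad 1000a\le\kappa=o(L),\qquad L^{1/4}\le d\le L-1,\qquad M\le L^2 .$$

It also gives $B=n^{1-\theta-o(1)}$, $mD=o(n)$ and $M=\Theta(L^2\ln L/a^3)$. We choose $c_0$ so that

$$w+1\le\gamma M.\tag{2}$$

Fix one probe for each route. A faulty node *fires* a route if it makes this probe fail. Fired routes are failed routes, and different nodes act independently.

The first step shows that small width forces a local structure on the probe set.

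**Lemma 4 (blocks.)** *There are a graph $\Gamma$, whose vertices are routes, and at most $m+1$ disjoint sets of nodes, called blocks, such that:*

1. *for every outcome, the failed vertices of $\Gamma$ induce a subgraph of treewidth at most $W$;*
2. *the blocks cover at least $n/2$ nodes, and each block meets at most $D$ routes;*
3. *for each node $v$ of a block, $R(v)$ is a clique of $\Gamma$ with at most $L^3$ vertices.*

**Proof.** For each node choose $R^*(v)\subseteq R(v)$ of size $\min(|R(v)|,\lceil L^3\rceil)$. While some route belongs to $R^*(v)$ for between $1$ and $2b$ surviving nodes $v$, discard those nodes. Each route triggers this step at most once, so at most $2bm\le n/4$ nodes are discarded. The vertices of $\Gamma$ are the routes in the sets $R^*(v)$ of the survivors.

Go through the survivors in turn. If $R^*(v)$ contains two routes that are not yet adjacent, join one such pair and *mark* $v$. Every edge then has its own node lying on both of its ends. Hence the failure graph contains a subdivision of the subgraph induced by the failed vertices, which proves (1). For every unmarked survivor, $R^*(v)$ is a clique.

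Suppose that $\Gamma$ has a nonempty induced subgraph $K$ of minimum degree at least $D$. For each vertex of $K$, form $w+1$ disjoint groups of its neighbors in $K$, each of size $\lfloor D/(w+1)\rfloor\ge e^aL^5/4$. Every vertex lies in $R^*(v)$ for more than $2b\ge e^{-a}/(8p)$ survivors. Thus each group meets $R^*(v)$ for at least

$$\frac{e^aL^5}{4}\cdot\frac{e^{-a}}{8p}\cdot\frac1{2L^3}=\frac{L^2}{64p}$$

nodes, and the probability that none of its routes is fired is at most $e^{-(1-q)L^2/64}$. There are at most $n^2$ groups. So, with high probability, every vertex of $K$ has at least $w+1$ failed neighbors in $K$. The failed vertices of $K$ then induce a nonempty graph of minimum degree greater than $w$, contradicting $P(W\le w)\ge1/2$.

Consequently, the vertices of $\Gamma$ can be ordered so that each has fewer than $D$ later neighbors. In particular, at most $mD=o(n)$ nodes are marked.

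Fewer than $n/8$ unmarked survivors have $|R^*(v)|=\lceil L^3\rceil$. Otherwise, with high probability one of them would be faulty and fire a clique of $w+2$ routes, again giving $W>w$. This leaves at least $n/2$ unmarked survivors with $R^*(v)=R(v)$ and $|R(v)|\le L^3$. Group them by the first route of $R(v)$ in the ordering, with one more block for nodes on no route. Every route meeting a block is its defining route or a later neighbor of it. ∎

Let $V$ be a subset of a block, with $B\le|V|\le b$.

* $V$ is *poor* if there is a set $S$ of at most $M$ routes such that $|R(v)\setminus S|<\Delta$ for every $v\in V$.
* $V$ is *wide* if the following experiment succeeds with probability at least $2/3$. Draw $v_1,\dots,v_d$ independently and uniformly from $V$, and let each draw fire each of its routes independently with probability $1-q$. Success means that the fired routes induce a subgraph of $\Gamma$ of treewidth greater than $w$.

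**Proposition 5** *Every set of $b$ nodes within a block contains a poor set or a wide set.*

The proposition is proved in the next section. We first show how it is used.

**Proof of Theorem 3.** While some block has $b$ unused nodes, extract a poor or wide set from them. At the end at most $(m+1)b\le n/4$ nodes of the blocks are unused. We have therefore extracted at least $n/(4b)\ge2k$ disjoint sets, and at least $k$ of them are of one kind.

Each extracted set $V$ contains exactly $d$ faults with probability at least

$$\Big(\frac{p|V|}{d}\Big)^d(1-pb)\ \ge\ \frac78\Big(\frac{e^{-a-\kappa}}{16d}\Big)^d\ \ge\ e^{-2\kappa d}\ \ge\ n^{-\theta/2}.\tag{3}$$

Given this event, its faults form a uniform $d$-subset of $V$.

Suppose that $k$ of the sets are wide. A uniformly ordered $d$-subset differs from $d$ independent draws by at most $d^2/B=o(1)$ in total variation. Hence the faults of each wide set force $W>w$ with probability at least $n^{-\theta/2}/2$. These $k=n^\theta$ events are independent, so one of them occurs with high probability. This contradicts the hypothesis.

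So $k$ of the sets are poor. The *profile* of a set of nodes records how many of them lie on each route. For a $d$-subset of a poor set, there are at most $(d+1)^M$ possibilities for the profile on $S$. Outside $S$, the profile is a multiset of at most $M$ of the routes meeting the block. The number of profiles is thus at most

$$(d+1)^M(D+1)^M\le e^{10aM}\le n^{(1-\theta)d/4}.$$

The number of $d$-subsets is at least $(B/d)^d\ge n^{(1-\theta)d/2}$. So all but an $o(1)$ fraction of them have a profile shared by at least $n$ of the $d$-subsets. By (3) and independence, with high probability the faults of some poor set form such a subset.

Call two state vectors equivalent if their fault sets have the same size and profile. Equivalent vectors have the same prior probability and give the same distribution of outcomes. Conditioned on an equivalence class, any rule is therefore correct with probability at most the reciprocal of the class size. We have shown that, with high probability, the class of $\mathbf X$ has at least $n$ members. ∎

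## The effect of a burst of faults on width

We now prove Proposition 5. Let $V_0$ be a set of $b$ nodes in a block, and assume that it contains no poor set. In other words,

$$|S|\le M\quad\Longrightarrow\quad\text{fewer than $B$ nodes $v\in V_0$ have } |R(v)\setminus S|<\Delta.\tag{4}$$

We restrict $\Gamma$ to the at most $D$ routes meeting the block, and write $N(r)$ for the set consisting of $r$ and its neighbors. The plan is to find a subset of $V_0$ whose routes cannot be split into two nearly nonadjacent parts, and then to show that a random burst inherits this property.

A *selection* for a nonempty set $V$ assigns to each $v\in V$ a probability distribution on the $\Delta$-subsets of $R(v)$. Its *marginal* is the distribution of the route obtained by drawing a uniform $v\in V$, then a subset from the distribution of $v$, then a uniform member of that subset. Let $\mathcal G(V)$ be the polytope of all marginals. For a distribution $g$, we write $g\le c$ if every route has mass at most $c$.

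Put $\delta=L^{-1/8}$. A pair $(C,C')$ of sets of routes, not necessarily disjoint, is *$g$-separated* if

$$g(N(r)\cap C')\le\delta\ \text{ for all } r\in C,\qquad g(N(r')\cap C)\le\delta\ \text{ for all } r'\in C'.$$

**Lemma 6 (an inseparable set.)** *There are $V\subseteq V_0$ with $|V|\ge B$, and $g\in\mathcal G(V)$ with $g\le1/M$, such that every $g$-separated pair $(C,C')$ satisfies one of the following:*

1. *$g(C)<\gamma$ or $g(C')<\gamma$;*
2. *some $h\in\mathcal G(V)$ with $h\le2/M$ gives mass at least $1/4$ to the routes outside $C\cup C'$.*

**Proof.** Let $V_1$ consist of the nodes of $V_0$ on at least $\Delta$ routes. By (4), $|V_1|\ge b/2$. For nonempty $U\subseteq V_1$, let $g_U$ maximize the entropy over $\mathcal G(U)$, and let $\Phi(U)\in[0,\ln D]$ be its entropy. Differentiating the entropy along the segment from $g_U$ to $h$ gives the usual optimality condition (Csiszár 1975):

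$$\sum_r h(r)\ln\frac1{g_U(r)}\le\Phi(U)\qquad\text{for all }h\in\mathcal G(U).\tag{5}$$

*Large sets have small atoms.* We claim that

$$|U|\ge MB\quad\Longrightarrow\quad g_U\le 1/M.\tag{6}$$

Let $S=\{r:g_U(r)>1/M\}$, so that $|S|<M$, and take a selection with marginal $g_U$. A node with at least $\Delta$ routes outside $S$ never selects a route of $S$. If it did, we could exchange that route for an unselected one outside $S$, and the new marginal would violate (5). By (4), therefore, $g_U(S)<B/|U|\le1/M$. Hence $S$ is empty.

*Choice of $V$.* Put $\lambda=\gamma\ln L/(4a)\le\gamma/4$. Choose a nonempty $V\subseteq V_1$ minimizing $\Phi(V)-\lambda\ln|V|$, and let $g=g_V$. Comparison with $V_1$ gives $\ln(|V_1|/|V|)\le9a/\lambda=0.72\kappa$. Thus

$$|V|\ge\tfrac12Be^{0.28\kappa}\ge M^2(D^2+2)B,\tag{7}$$

and $g\le1/M$ by (6).

Consider a partition of $V$ into at most $z$ nonempty parts $U_i$. Write $\alpha_i=|U_i|/|V|$ and $g_i=g_{U_i}$. The mixture $\sum_i\alpha_ig_i$ lies in $\mathcal G(V)$. Applying (5) to it, and then using the minimality of $V$, we get

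$$\sum_i\alpha_i\,\mathrm{KL}(g_i\|g)\ \le\ \Phi(V)-\sum_i\alpha_i\Phi(U_i)\ \le\ \lambda\sum_i\alpha_i\ln\frac1{\alpha_i}\ \le\ \lambda\ln z.\tag{8}$$

Suppose that a $g$-separated pair satisfies neither conclusion. We will find a partition violating (8), omitting empty parts throughout. Let $U_1$ be the nodes of $V$ with no route in $C'$, and $U_2$ the other nodes with no route in $C$. Let $U_3$ be the rest, and put $\beta=|U_3|/|V|$.

*Case $\beta\le1/2$.* Use these three parts. Each of $g_1,g_2$ is supported on a set of $g$-mass at most $1-\gamma$, so its divergence from $g$ is at least $\gamma$. Then (8) gives $\gamma/2\le(\gamma/4)\ln3$, which is false.

*Case $\beta>1/2$.* For each $v\in U_3$ choose $r\in R(v)\cap C$ and $r'\in R(v)\cap C'$, and split $U_3$ according to the pair $(r,r')$. Together with $U_1$ and $U_2$, this gives at most $D^2+2$ parts. Let $h=\sum_i\alpha_ig_i$. By (7), the parts with fewer than $MB$ nodes have total weight at most $1/M$, so (6) gives $h\le2/M$. Since the second conclusion fails, the set $S$ of routes outside $C\cup C'$ has $h(S)<1/4$.

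Let part $i$ correspond to $(r,r')$. Each $R(v)$ is a clique, so all routes meeting this part lie in $S\cup E$, where

$$E=(N(r)\cap C')\cup(N(r')\cap C),\qquad g(E)\le2\delta.$$

The data-processing inequality for the event $E$ gives

$$\mathrm{KL}(g_i\|g)\ge g_i(E)\ln\frac1{2\delta}-\ln2\ge(1-g_i(S))\ln\frac1{2\delta}-\ln2 .$$

Summing over these parts, the left side of (8) is at least

$$\Big(\beta-\frac14\Big)\ln\frac1{2\delta}-\ln2\ \ge\ \frac{\ln L}{32}-1 .$$

The right side is at most $18a\lambda=4.5\gamma\ln L<(\ln L)/100$, a contradiction. ∎

A separator of the fired routes says nothing directly about the routes that were not fired. The next lemma extends it to a separated pair with a short description. It is a two-sided form of the container algorithm of Kleitman and Winston (1982). Combining containers with a union bound over a sample follows Blais and Seth (2023).

**Lemma 7 (containers.)** *Fix $\Gamma$ and $g$. Let $A,A'$ be disjoint sets of routes with no edge between them. There are $Y\subseteq A$ and $Y'\subseteq A'$, each of size at most $1/\delta$, and a $g$-separated pair $(C,C')$ depending only on $(Y,Y')$, such that $A\subseteq C$ and $A'\subseteq C'$.*

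**Proof.** Start with $C$ and $C'$ both containing all routes. Scan the routes in a fixed order, acting on $r$ only if $g(N(r)\cap C')>\delta$ at that moment. If $r\in A$, add $r$ to $Y$ and delete $N(r)$ from $C'$. If $r\notin A$, delete $r$ from $C$. Then scan once more, with primed and unprimed sets exchanged.

Both sets only shrink, so the final pair is $g$-separated. No member of $A$ leaves $C$, and no member of $A'$ leaves $C'$. Each addition to $Y$ removes mass greater than $\delta$ from $C'$, so $|Y|\le1/\delta$, and likewise for $Y'$. Running the procedure on $(Y,Y')$ in place of $(A,A')$ repeats exactly the same steps. ∎

**Proof of Proposition 5.** We show that the set $V$ of Lemma 6 is wide. Draw $v_1,\dots,v_d$ and their fired routes as in the definition. Independently of the firing, let each draw also choose a $\Delta$-set $Z_i\subseteq R(v_i)$ according to a selection with marginal $g$.

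Two estimates hold for any fixed set $S$ of routes and any fixed $J\subseteq\{1,\dots,d\}$ with $|J|\ge d/2$.

(a) *If $g(S)<\gamma$, then $\sum_{i\in J}|Z_i\cap S|\le2\gamma M$, except with probability at most $e^{-2\gamma^2d}$.*

Indeed, the terms are independent, lie in $[0,\Delta]$, and have total mean at most $\gamma M$, so Hoeffding's inequality applies.

(b) *If some $h\in\mathcal G(V)$ has $h\le2/M$ and $h(S)\ge1/4$, then the draws in $J$ fire at least $16\gamma M$ distinct routes of $S$, except with probability at most $e^{-2\gamma^2d}$.*

To see this, let each draw choose a $\Delta$-set according to a selection with marginal $h$, and count only routes that are both chosen and fired by one draw. A route $r$ is counted with probability at least

$$1-e^{-(1-q)Mh(r)/2}\ge(1-q)Mh(r)/4 .$$

The expected count in $S$ is thus at least $(1-q)M/16=32\gamma M$. Changing one draw changes the count by at most $\Delta$. McDiarmid's inequality bounds the probability of a shortfall of $16\gamma M$ by $e^{-512\gamma^2d}$, which proves (b).

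Let $F$ be the set of fired routes. Let $F^\circ\subseteq F$ consist of the routes fired by some draw $i$ and lying in its set $Z_i$. The proof of (b), with $h=g$ and $S$ containing all routes, shows that $|F^\circ|\ge16\gamma M$ with high probability.

Suppose that this holds and that $F$ induces a graph of treewidth at most $w$. Take a separation $F=A\cup S_0\cup A'$ that is balanced for $F^\circ$. By (2), each of $A,A'$ contains at least $|F^\circ|/3-\gamma M>4\gamma M$ routes of $F^\circ$.

Apply Lemma 7, and put $\tau=2\lceil1/\delta\rceil$. There is a set $I$ of $\tau$ indices such that $Y\cup Y'\subseteq\bigcup_{i\in I}R(v_i)$. Let $J$ be its complement. Since $d\ge L^{1/4}$, we have $|J|\ge d/2$ and $\tau\Delta\le\gamma M$. Therefore

$$\sum_{i\in J}|Z_i\cap C|>2\gamma M,\qquad\sum_{i\in J}|Z_i\cap C'|>2\gamma M,\tag{9}$$

and, because $F\setminus(C\cup C')\subseteq S_0$,

$$\text{the draws in $J$ fire at most $\gamma M$ distinct routes outside } C\cup C'.\tag{10}$$

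Now fix $I$, condition on the draws in $I$, and fix a candidate $(Y,Y')$ among their routes. This determines $(C,C')$ and leaves the distribution of the other draws unchanged. By Lemma 6, either (a) applies to $C$ or $C'$, or (b) applies to the complement of $C\cup C'$. So (9) and (10) hold together with probability at most $e^{-2\gamma^2d}$.

There are at most $d^\tau$ choices of $I$, and at most $(\tau L^3+1)^\tau$ candidates for each. The total probability is at most

$$\exp\big(O(L^{1/8}\ln L)-2\gamma^2L^{1/4}\big)=o(1).$$

Hence $V$ is wide. ∎

## Probe sets with small width

For the upper bound we divide the nodes into blocks with few faults each. Within a block, we want the routes of one fault to have no node in common with the routes of another. We arrange that two routes can meet only if their labels satisfy a bilinear equation, which unrelated labels seldom do. The underlying fact is classical: the graph of a symmetric matrix is an isotropic subspace of the standard symplectic form.

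The parameters of this section are new. Given $w\ge L/\ln L$, choose a prime $Q\in[L^{52},2L^{52}]$, and let $\nu$ be the least positive integer such that

$$a:=\nu\ln Q\ \ge\ \Big(\frac{128L^2\ln Q}{w}\Big)^{1/3}.\tag{11}$$

Then $a=O(\ln L+(L^2\ln L/w)^{1/3})=o(L)$. Put

$$\Delta=\lceil3L/a\rceil\le4L/a,\qquad M=\Delta^2\le L^2,\qquad\rho=\lceil2L/\ln(1/q)\rceil .$$

Divide the nodes into at most $3ke^a$ blocks, each of size at most $e^{-a}/p$. Every block has its own routes, one for each *label* $(y,z)\in\mathbb F_Q^{2\nu}\times\mathbb F_Q^{2\nu}$, and each is probed $\rho$ times. Every node $v$ independently chooses a uniform symmetric $2\nu\times2\nu$ matrix $A_v$ and $\Delta$ independent uniform vectors $y_{v1},\dots,y_{v\Delta}$. It joins the routes of its block labeled

$$(y_{vj},\,A_vy_{vj}),\qquad j=1,\dots,\Delta .$$

If the routes labeled $(y,z)$ and $(y',z')$ share a node $v$, the symmetry of $A_v$ gives

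$$y\cdot z'=y^{\mathsf T}A_vy'=y'\cdot z.\tag{12}$$

The number of probes is at most $3ke^a\cdot e^{4a}\cdot\rho\le ke^{6a}$. Two labels may happen to define the same set of nodes. We keep them as separate vertices. This only enlarges the failure graph, and Lemma 1 applies unchanged to the enlarged graph.

**Theorem 8** *For every $w\ge L/\ln L$, some outcome of this construction is a probe set with $Err_{MPE}=O(1/n)$ whose enlarged failure graph has treewidth at most $w$ with probability $1-O(1/n)$.*

**Proof.** It suffices to bound the sum of the two failure probabilities on average over the construction.

A given block has $\Delta$ or more faults with probability at most $e^{-a\Delta}\le n^{-3}$. Condition on a fault set for which this happens in no block. The choices of the nodes remain independent and uniform. In each block, the faults lie on at most $M$ labeled routes, and only these can fail.

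*Accuracy.* Declare a node faulty exactly when all of its labeled routes fail, as in the COMP rule (Chan *et al.* 2011). There are at most $n$ labeled routes. So every one containing a fault fails, except with probability at most $nq^\rho\le1/n$. A healthy node is misdiagnosed only if each of its $\Delta$ vectors is among the at most $M$ vectors chosen by the faults of its block. This has probability at most $(MQ^{-2\nu})^\Delta\le e^{-a\Delta}\le n^{-3}$. The rule thus errs with probability $O(1/n)$, and the MPE does at least as well.

*Width.* Fix a block and number its faults $1,2,\dots$. Reveal their choices in the order $A_1,y_{11},\dots,y_{1\Delta},A_2,\dots$. Call each pair $(i,j)$ a *point*, with vector $y_{ij}$ and label $(y_{ij},A_iy_{ij})$. A point $(i,j)$ is *bad* if one of the following holds:

* $y_{ij}$ is in the span of the vectors of at most $\nu-1$ earlier points;
* some point of an earlier fault has a label $(y,z)$ with $z\ne A_iy$ and $y_{ij}\cdot(z-A_iy)=0$.

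Given the past, the first event has probability at most $M^{\nu-1}Q^{-\nu-1}\le1/Q$, and the second at most $(M-1)/Q$. Hence there are $s$ or more bad points with probability at most $M^s(M/Q)^s\le Q^{-s/2}$. Except with probability $n^{-3}$, there are at most $6L/\ln Q$ of them. Call the other points *good*. Any $\nu$ or fewer good points have linearly independent vectors.

Fault $i$ *captures* a good point of an earlier fault, with label $(y,z)$, if $z=A_iy$. Let $c_i$ be the smaller of $\nu$ and the number of points that it captures. Prescribing a symmetric matrix on $s\le\nu$ independent vectors amounts, after a change of basis, to prescribing its first $s$ columns. These contain $2\nu s-\binom s2\ge\frac32\nu s$ independent uniform entries. Given the choices of the earlier faults, therefore,

$$P(c_i\ge s)\le M^sQ^{-3\nu s/2}\le e^{-as}.$$

The conditional expectation of $e^{ac_i/2}$ is thus at most $\sum_{s\ge0}e^{-as/2}\le2$, and

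$$P\Big(\sum_ic_i\ge4\Delta\Big)\le2^\Delta e^{-2a\Delta}\le n^{-3}.$$

Assume that neither exceptional event occurs. Let $K$ contain the labels of all bad points, of all points captured by faults with $c_i<\nu$, and of all points belonging to faults with $c_i=\nu$. At most $4\Delta/\nu$ faults are of the last kind, so

$$|K|\le\frac{6L}{\ln Q}+4\Delta+\frac{4\Delta^2}{\nu}.$$

We claim that two points of different faults, with labels outside $K$, have disjoint routes. Let the earlier point have label $(y,z)$, and let the later one be $(i,j)$. Both are good. If their routes meet, (12) gives $y_{ij}\cdot(z-A_iy)=0$. Since $(i,j)$ is good, $z=A_iy$, so fault $i$ captures the earlier point. If $c_i<\nu$, the earlier label is in $K$. If $c_i=\nu$, the later label is in $K$. This proves the claim.

Thus a failed label outside $K$ belongs to only one fault, and the failed labels of any node that lie outside $K$ all belong to the same fault. Take a central bag $K$. For each fault, attach a bag consisting of $K$ and that fault's labels. For each node $v$, attach to a bag containing all its failed labels a copy of that bag with $v$ added. This is a tree decomposition of the block's failure graph. By (11), its width is at most

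$$|K|+\Delta\le\frac{26L}{\ln Q}+\frac{64L^2\ln Q}{a^3}\le\frac{L}{2\ln L}+\frac w2\le w .$$

No edge joins different blocks, so a union bound over the blocks completes the proof. ∎

**Proof of Theorem 2.** The upper bound is Theorem 8. For the lower bound, note that the MPE takes at most $2^m$ values. Hence

$$1-Err_{MPE}\le P(\text{fewer than $k/2$ faults})+2^mp^{k/2},$$

which is $o(1)$ if $m\le(1-\theta)kL/2$. So $\ln(m^*/k)\ge\frac12\ln L$ for every $w$.

Now put $a'=(c_0L^2\ln L/w)^{1/3}$. Since $w\ge L/\ln L$, we have $a'\le L^{3/8}$. If $a'\ge\ln L$, Theorem 3 gives $m^*>ke^{a'}$. In all cases $\ln(m^*/k)\ge\frac12\max(a',\ln L)$. ∎

**Corollary 9 (polynomial-time elimination.)** *In the model above, if a probe set yields a correct MPE and $W=O(\ln n)$ with probability at least $1/2$, then*

$$m\ge k\exp\Omega\big((\ln n)^{1/3}(\ln\ln n)^{1/3}\big).$$

*Conversely, there is a probe set with*

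$$m\le k\exp O\big((\ln n)^{1/3}(\ln\ln n)^{2/3}\big)$$

*for which, with probability $1-O(1/n)$, the MPE is correct and polynomially many arithmetic operations give $P(\mathbf t)$, all posterior marginals, the MPE and its posterior probability.*

**Proof.** The first part follows from Theorem 2. For the second, use Theorem 8 with $w=\lceil L/\ln L\rceil$. Since $\rho=O(L)$, the cost in Lemma 1 is polynomial. The expected posterior probability of the MPE is $1-Err_{MPE}$. By Markov's inequality, it exceeds $1/2$ with probability $1-O(1/n)$. In that case rounding the marginals gives the MPE, and its posterior probability is $P(\mathbf x,\mathbf t)/P(\mathbf t)$. ∎

## Discussion and conclusions

With $k=n^\theta$ expected faults, fixed link noise and no leak, the two costs considered by Rish, Brodie, and Ma (2002) obey a cube-root law at all widths from $\ln n/\ln\ln n$ upward. The cube root depends on the geometry of the routes. Bounding the width in our construction by the number of failed routes in a block would give only $W=O(L^2/a^2)$, and hence an overhead of $\exp(O(\sqrt{\ln n}))$ at logarithmic width. Equation (12) separates most of those routes from one another, and Theorem 3 shows that no other arrangement does substantially better.

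The model is known in group testing as dilution noise. Atia and Saligrama (2012) showed that $O(k\ln n)$ tests identify $k$ defective items, and Arpino, Grometto, and Bandeira (2021) improved the dependence on the noise with a polynomial-time decoder. Such decoders estimate the faults but do not compute the posterior. The closest work on exact posteriors is that of Liva, Paolini, and Chiani (2021), whose trellis algorithm is exponential in the number of tests or, without noise, of positive tests. They ask which test matrices perform best under it.

Structural restrictions on designs have been studied mainly through the size of tests and the number of tests per item (Gandikota *et al.* 2019). Bounds of that kind constrain the undecomposed width $w^*$, but $W$ can be small even when routes are polynomially long. Berthe *et al.* (2026) determine how many distinct neighborhoods a vertex set can have in a graph of given treewidth, which bears on locating one fault when the entire graph has small width. For linear codes, treewidth is an established measure of decoding complexity (Kashyap & Thangaraj 2011). We know of no earlier trade-off between the number of tests and the width that remains after the evidence is observed.

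Our lower bound concerns width. It limits variable elimination, and does not rule out exact algorithms that exploit other structure. The construction assumes arbitrary routing and no leak, and its constants are far from practical. It remains open to determine the trade-off below width $\ln n/\ln\ln n$, the effect of a positive leak, and the correct power of $\ln\ln n$ in Corollary 9.
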